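\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\up}{\alpha^+_\delta}
\newcommand{\low}{\alpha^-_\delta}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharper Thresholds for Approximate Pure Nash Equilibria\\
in Bandwidth Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $\delta$-share bandwidth allocation game, each player picks one of finitely
many demand vectors, no demand exceeds $\delta$ times the capacity of its
resource, and overloaded resources are shared proportionally. For small $\delta$,
the least factor $\alpha$ that guarantees an $\alpha$-approximate pure Nash
equilibrium was known to lie between roughly $1+0.1716\,\delta$ and
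$1+0.5\,\delta$. We show that for every $\delta\le1$, any sequence of moves that
improve by a factor of more than $1+c\delta$ is finite, where $c=0.26889\ldots$
solves $c\,(2+\ln\frac{3}{2c})=1$. This statement is false for every smaller
constant. We also give games without any approximate equilibrium below a factor of
$1+(2-\sqrt3)\delta-O(\delta^2)$. Since $2-\sqrt3=0.26794\ldots$, the upper and
lower first-order coefficients for existence now differ by less than $0.4\%$.
Finally, we lower the known upper bound for every $\delta>1$ and show that the
threshold for convergence is $(1+o(1))\ln\delta$ as $\delta\to\infty$.
\end{abstract}

\section{Introduction}
When the clients of a service provider request more bandwidth than it has, a
natural policy is to scale all requests down by the same factor. A client who is
throttled in this way may take her traffic to other providers, where she throttles
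other clients in turn. It is then unclear whether the system ever comes to rest.

Drees, Feldotto, Riechers and Skopalik~\cite{DFRS15} model this situation by
\emph{bandwidth allocation games} (BAGs). In a $\delta$-share BAG, a single demand
is at most $\delta$ times the capacity of its resource. Pure Nash equilibria may
fail to exist for every $\delta>0$, so one considers players who move only if their
utility grows by a factor of more than $\alpha$. This leads to two thresholds.
Above $\alpha_\delta$, every $\delta$-share BAG has a stable state. Above
$\beta_\delta\ge\alpha_\delta$, the players also reach one, regardless of where they
start and in which order they move. Our main interest is in small $\delta$, where it
takes many clients to exhaust a provider.

\paragraph{Related Work.}
The main theorem of~\cite{DFRS15} states that $\beta_\delta\le\alpha^u_\delta$ for
\[
 \alpha^u_\delta=\frac{w\,(1+\delta-w+\ln w)}{\delta},\qquad
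 w=-\tfrac12W_{-1}\!\left(-2e^{-\delta-2}\right),
\]
where $W_{-1}$ is the lower branch of the Lambert function. The proof uses a
potential that depends only on the loads of the resources. A game with two active
players gives a lower bound $\alpha^l_\delta\le\alpha_\delta$ for $\delta\le1$. As
$\delta\to0$, these bounds are $\alpha^u_\delta=1+\delta/2+O(\delta^2)$ and
$\alpha^l_\delta=1+(3-2\sqrt2)\delta+O(\delta^2)$. We know of no later improvement
for general strategy spaces. The same authors study singleton and matroid strategy
spaces in~\cite{DFRS18}. Siialov, Suzdaltsev and Zhukov~\cite{SSZ26} obtain
$(1+o(1))$-approximate equilibria in a closely related model when the number of
players grows, the resources are fixed and the weights lie in a fixed interval
bounded away from zero. Our bounds do not depend on the size of the game.

Approximate potentials are a standard tool for weighted congestion
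games~\cite{CF19,CR09,HKS14}. Giannakopoulos and Po\c{c}as~\cite{GP20} add a sum
over the individual weights to an integral over the load, and we use a potential of
this shape at low loads. The sum of the squared weights appears in the potential for
linear costs of Fotakis, Kontogiannis and Spirakis~\cite{FKS05}. Summing utility
changes along closed paths goes back to Monderer and Shapley~\cite{MS96}.
Geometrically scaled resources, which we use to rule out equilibria, are familiar
from the circuit constructions in~\cite{CGGPW20,SV08}.

\paragraph{Our Contribution.}
We replace $\alpha^u_\delta$ by a strictly smaller bound for every $\delta>0$
(Theorem~\ref{thm:upper}). For $\delta\le1$, the new bound is $1+c\delta$ with
$c=0.26889\ldots$. To prove it, we draw the history of a resource as a polygon in
the plane and apply an isoperimetric estimate. For $\delta\le1$, we also raise the
lower bound on $\alpha_\delta$ (Theorem~\ref{thm:lower}). Finally, we construct
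improvement cycles which show that our upper bound on $\beta_\delta$ is
asymptotically optimal for small and for large $\delta$
(Theorem~\ref{thm:cycles}). As $\delta\to0$, the results combine to
\[
 1+(2-\sqrt3)\delta-O(\delta^2)\ \le\ \alpha_\delta\ \le\
 \beta_\delta\ =\ 1+c\delta-O(\delta^2).
\]
We do not determine $\alpha_\delta$ itself. A gap of less than $0.001$ remains
between the two coefficients, and our logarithmic lower bound for large $\delta$
concerns $\beta_\delta$ only.

\section{Model and Preliminaries}
A BAG has finitely many players and finitely many resources $r$ with capacities
$b_r>0$. Player $i$ has a finite set of strategies. A strategy $s_i$ places a demand
$s_i(r)\ge0$ on each resource. In a \emph{$\delta$-share} BAG, all demands satisfy
$s_i(r)\le\delta b_r$. With $f(T):=1/\max\{1,T\}$, the utility of $i$ in the profile
$\mathsf s$ is
\[
 u_i(\mathsf s):=\sum_r s_i(r)\,f\Big(\sum_j s_j(r)/b_r\Big).
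\]
Let $\alpha\ge1$. An \emph{$\alpha$-move} is a strategy change of one player after
which her utility is more than $\alpha$ times what it was. A profile without
$\alpha$-moves is an \emph{$\alpha$-approximate pure Nash equilibrium}
($\alpha$-NE). We write $\alpha_\delta$ for the infimum of all $\alpha$ such that
every $\delta$-share BAG has an $\alpha$-NE, and $\beta_\delta$ for the infimum of
all $\alpha$ such that no $\delta$-share BAG has an infinite sequence of
$\alpha$-moves.

Much of the analysis concerns one resource of capacity $1$. Its \emph{state} is a
finite multiset of demands from $(0,\delta]$, and its \emph{load} is their sum. A
\emph{step} adds or removes one demand $x$. If the other demands sum to $t$, the
step has \emph{value} $v(t,x):=x f(t+x)$. A \emph{closed walk} is a finite sequence
of steps that returns to its initial state. Its \emph{gain} $G$ is the total value
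of the additions, and its \emph{loss} $L$ is the total value of the removals.

\begin{lemma}\label{lem:walk}
If every closed walk satisfies $G\le\alpha L$, then every sequence of $\alpha$-moves
in a $\delta$-share BAG is finite.
\end{lemma}
\begin{proof}
An infinite sequence contains a cycle. Split each move of the cycle into the removal
of the old demands, followed by the addition of the new ones. After division by
$b_r$, resource $r$ performs a closed walk with some gain $G_r$ and loss $L_r$. The
new utilities of the moving players sum to $\sum_r b_rG_r$ and their old utilities
to $\sum_r b_rL_r$. Hence $G_r>\alpha L_r$ for some $r$.
\end{proof}

Throughout, $z_+:=\max\{z,0\}$, and $c$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:c}
 c\left(2+\ln\frac{3}{2c}\right)=1 .
\end{equation}
Equivalently, $c=-1/W_{-1}(-\frac23e^{-2})$. We have $\frac4{15}<2-\sqrt3<c<0.269$.
We also set $\eta_0:=\frac12-c$, so that $\eta_0<\frac7{30}<c$.

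\section{Approximate Pure Nash Equilibria}
This section bounds $\alpha_\delta$ from both sides. The upper bound comes first,
and it applies to $\beta_\delta$ as well.

\begin{definition}
For $\delta>0$, let
\[
 \up:=\begin{cases}
  1+c\delta&\text{if }\delta\le1,\\
  1+\delta/3&\text{if }1<\delta\le7/2,\\
  1+\ln\delta&\text{if }\delta>7/2.
 \end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:upper}
Let $\delta>0$ and $\alpha\ge\up$. In every $\delta$-share BAG, every sequence of
$\alpha$-moves is finite. In particular, an $\alpha$-NE exists. Moreover,
$\up<\alpha^u_\delta$.
\end{theorem}

The work lies in the case $\delta\le7/2$, which we assume in the next three lemmas.
Let $\sigma:=1+\delta$ and
\[
 (\gamma,\eta):=\Big(c,\ \frac{3\eta_0}{3+4\delta}\Big)\ \text{ if }\delta\le1,
 \qquad
 (\gamma,\eta):=\Big(\frac13,\ \frac1{5\delta\sigma}\Big)\ \text{ if }\delta>1 .
\]
We fix $\alpha:=\up=1+\gamma\delta$ and put $\kappa:=\sigma/(2\sigma+\delta)$,
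$\kappa':=\alpha/2$ and $D:=\kappa'+2\sqrt{\kappa\kappa'}$. Note that
$\eta<\gamma$ and $\frac13<\kappa<\frac12<\kappa'$.

\begin{lemma}\label{lem:par}
These parameters satisfy
\begin{gather}
 \eta\le\frac1{\sigma(2\sigma+\delta)},\label{eq:P1}\\
 \kappa'-\kappa\le\gamma\sigma\qquad\text{and}\qquad
 \kappa'-\gamma\sigma\le\eta\sigma^2,\label{eq:P2}\\
 \sigma\eta+\frac{\kappa'}\sigma\le
 \gamma\Big(1+\ln\frac{D}{\gamma\sigma}\Big).\label{eq:P3}
\end{gather}
\end{lemma}
\begin{proof}
For $\delta\le1$, \eqref{eq:P1} reads $3\eta_0(1+\delta)(2+3\delta)\le3+4\delta$.
This holds at $\delta=0$ and $\delta=1$, and in between by convexity. For
$\delta>1$, it reads $2+3\delta\le5\delta$.

Next, $\kappa'-\kappa<\frac16+\frac{\gamma\delta}2\le\gamma\sigma$. The number
$\kappa'-\gamma\sigma=\frac12-\gamma-\frac{\gamma\delta}2$ is at most
$\eta_0\le\eta\sigma^2$ for $\delta\le1$ and negative for $\delta>1$. This gives
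\eqref{eq:P2}.

Since $2\kappa\ge(1+\delta/2)^{-1}\ge\alpha^{-2}$, the AM--GM inequality yields
$D\ge\alpha/2+\alpha^{-1/2}\ge3/2$. So it suffices to prove \eqref{eq:P3} with $3/2$
in place of $D$. For $\delta\le1$, the right side is then $1-c-c\ln\sigma$ by
\eqref{eq:c}, where
$c\ln\sigma\le\frac c2(\sigma-\frac1\sigma)\le0.41\,\delta/\sigma$. The left side is
\[
 1-c-\frac{\eta_0\delta}{3+4\delta}-\frac{(1-c)\delta}{2\sigma}
 \le1-c-\Big(\frac{\eta_0}4+\frac{1-c}2\Big)\frac\delta\sigma
 \le1-c-0.42\,\frac\delta\sigma .
\]
For $\delta>1$, the left side is
$\frac1{5\delta}+\frac16+\frac1{3\sigma}\le\frac16+\frac{11}{15\sigma}$. This is at
most $\frac13(1+\ln\frac9{2\sigma})$ at $\sigma=2$ and $\sigma=9/2$, and in between
by concavity in $1/\sigma$.
\end{proof}

We now spread the value of a step over the loads that it passes. For $\tau>0$, let
\[
 \rho(\tau,x):=\int_0^\infty e^{-\tau z}\varphi(xz)\dd z,\qquad
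 \varphi(z):=\frac z{e^z-1}.
\]
Exchanging the order of integration gives
\begin{equation}\label{eq:exact}
 \int_t^{t+x}\rho(\tau,x)\dd\tau=\frac x{t+x}\qquad(t>0).
\end{equation}
Since $\varphi$ is decreasing,
$\tau\rho(\tau,x)=\int_0^\infty e^{-z}\varphi(xz/\tau)\dd z$ is increasing in
$\tau$. The identities
$\varphi(z)=\frac z2\coth\frac z2-\frac z2=e^{-z/2}\frac{z/2}{\sinh(z/2)}$ show that
$1-\frac z2\le\varphi(z)\le e^{-z/2}$. For $x\le\delta$, this implies
\begin{equation}\label{eq:rho}
 \frac1\tau-\frac x{2\tau^2}\le\rho(\tau,x)\le\frac1{\tau+x/2}
 \le\frac1\tau-\frac x{\tau(2\tau+\delta)} .
\end{equation}

The kink of $f$ at load $1$ requires a correction. Let
\[
 E(p):=\max\{\eta p^2,\ \eta\delta^2-\gamma\delta(\delta-p)\}
 \qquad(0\le p\le\delta),
\]
and let $E$ equal the second expression for $p>\delta$. On $[0,\delta]$, the
function $E$ is convex and lies above the line of slope $\gamma\delta$ through
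$(\delta,E(\delta))$. Hence $E$ is convex on $[0,\infty)$ with slope at most
$\gamma\delta$. Also $E(0)=0$. Put $A(\tau):=1+E'(1-\tau)$ for $\tau<1$, using right
derivatives, and $A(\tau):=1/\tau$ for $\tau\ge1$. The densities for additions and
removals are
\[
 g(\tau,x):=\begin{cases}A(\tau)-\eta x&\tau\le\sigma,\\
 \rho(\tau,x)&\tau>\sigma,\end{cases}
 \qquad
 \ell(\tau,x):=\begin{cases}A(\tau)-\eta x&\tau\le\sigma,\\
 \alpha\rho(\tau,x)&\tau>\sigma.\end{cases}
\]

\begin{lemma}\label{lem:step}
For all $t\ge0$ and $0<x\le\delta$,
\[
 v(t,x)\le\int_t^{t+x}g(\tau,x)\dd\tau\qquad\text{and}\qquad
 \int_t^{t+x}\ell(\tau,x)\dd\tau\le\alpha\,v(t,x).
\]
\end{lemma}
\begin{proof}
We distinguish three cases according to the position of the step.

\emph{Case 1: $t+x\le1$.} Here $v(t,x)=x$, and both integrals equal
$x+E(1-t)-E(1-t-x)-\eta x^2$. The claim follows from
\[
 \eta x^2\le E(x)\le E(1-t)-E(1-t-x)\le\gamma\delta x .
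\]

\emph{Case 2: $t\le1\le t+x$.} Write $p:=1-t$, $y:=x-p$, $d:=\delta-x$ and
$W:=x^2-p^2=y(y+2p)$. Both integrals equal $I:=p+E(p)+\ln(1+y)-\eta x^2$, and
$v(t,x)=x/(1+y)$. With $h(y):=(1+y)\ln(1+y)-y$, we have to show that
\[
 \Delta:=(1+y)I-x=py+h(y)-(1+y)\big(\eta x^2-E(p)\big)
\]
lies in $[0,\gamma\delta x]$. We have $h(0)=h'(0)=0$ and $h''(y)=1/(1+y)$. Hence
$py+h(y)\ge W/(2\sigma)\ge\sigma\eta W$ by \eqref{eq:P1}. Together with
$E(p)\ge\eta p^2$, this gives $\Delta\ge0$. For the upper bound, there are three
subcases.

(a) \emph{$\delta\le1$ and $E(p)=\eta p^2$.} Taylor's formula gives
$\frac{y^2}2-h(y)=y^3\int_0^1\frac{z(1-z)}{1+yz}\dd z$. For $y\le1$, the integral is
at least its value $\frac32-2\ln2>\frac19$ at $y=1$. So
$py+h(y)\le W/2-y^3/9$. Using $\frac12-(1+y)\eta=c+\frac\eta3(y+4p+4d)$ and
$\delta x-W=xd+p^2$, we get
\[
 \Delta-c\delta x\le\Big(\frac\eta3W(y+4p)-\frac{y^3}9-cp^2\Big)
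 +d\Big(\frac43\eta W-cx\Big).
\]
The second bracket is negative, because $W\le\delta x$ and
$\frac43\eta\delta\le\eta_0<c$. As $\eta/3\le\eta_0/(3+4x)$, it remains to show
\[
 \eta_0\,y(y+2p)(y+4p)\le(3+4x)\Big(\frac{y^3}9+cp^2\Big).
\]
This is clear for $y=0$. Otherwise let $q:=p/y$. Since $c>\frac4{15}$ and
$\eta_0<\frac7{30}$, the right side minus the left side, multiplied by $90$, is at
least
\[
 9y^3-126py^2-72p^2y+96p^3+(40xy^3+72p^2).
\]
By AM--GM, the last bracket is at least
$107py^2\sqrt{1+q}\ge107py^2(1+\frac q2-\frac{q^2}8)$. The whole expression is
therefore at least $y^3$ times
\[
 9-19q-19q^2+82q^3=3(1-3q)^2(1+3q)+(6-10q+8q^2)+q^3>0 .
\]

(b) \emph{$\delta\le1$ and $E(p)=\eta\delta^2-c\delta(\delta-p)$.} We use
$py+h(y)\le xy-y^2/2$, $\delta-p=y+d$ and $(1+y)\eta\le\eta_0$. With
$\xi:=x/\delta$, they give
\begin{align*}
 \Delta-c\delta x&\le(x-c\delta)y-\frac{y^2}2+\eta_0(\delta^2-x^2)-c\delta^2\\
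 &\le\delta^2\Big(\frac{(\xi-c)_+^2}2+\eta_0(1-\xi^2)-c\Big).
\end{align*}
For $\xi\le c$, the bracket is at most $\eta_0-c<0$. On $[c,1]$ it is convex, and
its value $(1-c)^2/2-c$ at $\xi=1$ is negative because $2-\sqrt3<c<1$.

(c) \emph{$\delta>1$.} Now $2\eta\le\gamma$, so $E(p)=\eta p^2$. Since
$h'(y)-\frac y2\le\ln2-\frac12<\frac15$,
\[
 py+h(y)-\frac{x^2}3=h(y)-\frac{y^2}4-\frac{(p-y/2)^2}3\le\frac y5 .
\]
Moreover, $(1+y)(y+2p)=x(1+x)+p(1-p)\ge x(1+x)$, and therefore
\[
 (1+y)\eta W\ge\frac y5\Big(1-\frac d\delta\Big)\Big(1-\frac d\sigma\Big)
 \ge\frac y5\Big(1-\frac{3d}2\Big).
\]
Thus $\Delta\le\frac{x^2}3+\frac3{10}yd\le\frac{\delta x}3$.

\emph{Case 3: $t\ge1$.} By \eqref{eq:P1} and \eqref{eq:rho}, we have $g\ge\rho$ for
all $\tau\ge1$. So \eqref{eq:exact} gives the first inequality, and also the second
one if $t\ge\sigma$. For $t<\sigma$,
\[
 \int_t^{t+x}\ell(\tau,x)\dd\tau-\alpha v(t,x)
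 =\int_t^{\min\{t+x,\sigma\}}\big(1-\eta x\tau-\alpha\tau\rho(\tau,x)\big)
 \frac{\mathrm d\tau}\tau .
\]
The bracket is decreasing in $\tau$. Its mean with respect to $\mathrm d\tau/\tau$
therefore cannot grow when the endpoints of the interval move to the right. For
$t=1$, this mean is nonpositive by Case~2.
\end{proof}

We represent a state by the point $(T,Q)$, where $T$ is the load and $Q$ is the sum
of the squared demands. This point lies in the wedge $0\le Q\le\delta T$. A step
with demand $x$ becomes a segment of slope $x$. For such a segment between the loads
$t_1<t_2$, we define its \emph{score} as $\int_{t_1}^{t_2}g(\tau,x)\dd\tau$ if it is
traversed with increasing $T$, and as $-\int_{t_1}^{t_2}\ell(\tau,x)\dd\tau$
otherwise. The next lemma is the core of the argument.

\begin{lemma}\label{lem:plane}
Every closed polygon in the wedge whose edges have slopes in $(0,\delta]$ has total
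score $V\le0$.
\end{lemma}
\begin{proof}
Subdivide the edges at all crossings and at all vertices lying on them. The polygon
then decomposes into simple polygons and segments traversed once in each direction.
The latter have nonpositive score, because $g\le\ell$. So assume that the polygon is
simple, and let $[T_1,T_2]$ be its range of loads.

\emph{A general estimate.} Let $a:[0,T_2]\to\mathbb R$ be nonincreasing, equal to
$\eta$ for $\tau\le\sigma$ and continuous for $\tau>\sigma$. Let
$\nu:=-\mathrm da$ be its Stieltjes measure. By Green's theorem,
$\big|\oint\mathbf 1[T\le\theta]\dd Q\big|$ is the length of the section of the
enclosed region at load $\theta$. This is at most $\delta\theta$, and it is zero
unless $T_1<\theta<T_2$. Integrating against $\nu$ gives
\[
 \Big|\oint a(T)\dd Q\Big|\le\delta\int_{(T_1,T_2)}\theta\dd\nu(\theta).
\]
The sum $V+\oint a(T)\dd Q$ is the score for the densities $g+ax$ and $\ell+ax$.
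Almost every load $\tau\in(T_1,T_2)$ is crossed equally often in both directions,
and at least once in each. We pair up these crossings. For $\tau\le\sigma$, both
densities equal $A(\tau)$, so each pair cancels. For $\tau>\sigma$, \eqref{eq:rho}
gives $g\le1/\tau-\kappa x/\tau^2$ and $\ell\ge\alpha/\tau-\kappa'x/\tau^2$.
Whatever its two slopes are, a pair thus contributes at most
$-\delta\mu(\tau,a(\tau))$, where
\[
 \mu(\tau,z):=\frac\gamma\tau-\Big(z-\frac\kappa{\tau^2}\Big)_+
 -\Big(\frac{\kappa'}{\tau^2}-z\Big)_+ .
\]
By the first part of \eqref{eq:P2}, we have $\mu(\tau,a(\tau))\ge0$ provided that
\begin{equation}\label{eq:corridor}
 \underline a(\tau):=\frac{\kappa'}{\tau^2}-\frac\gamma\tau\ \le\ a(\tau)\ \le\
 \frac\kappa{\tau^2}+\frac\gamma\tau=:\overline a(\tau)
 \qquad(\sigma<\tau\le T_2).
\end{equation}
If $T_2\le\sigma$, then $a$ is constant and $V=0$. So let $T_2>\sigma$. Under
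\eqref{eq:corridor}, we keep one pair per load and obtain
\begin{equation}\label{eq:est}
 \frac V\delta\le\int_{(T_1,T_2)}\theta\dd\nu(\theta)
 -\int_{\max\{T_1,\sigma\}}^{T_2}\mu(\tau,a(\tau))\dd\tau .
\end{equation}

\emph{The choice of $a$.} The function $\overline a$ is decreasing, and
$\underline a$ is decreasing as long as it is positive. By \eqref{eq:P2}, we have
$\underline a(\tau)\le\min\{\eta,\kappa/\tau^2\}$ for $\tau\ge\sigma$. Let
$a_0:=\overline a(T_2)$. If $a_0\ge\eta$, the constant $a=\eta$ satisfies
\eqref{eq:corridor}, and $V\le0$ follows from \eqref{eq:est}.

Otherwise let $a:=\max\{a_0,\underline a\}$ on $(\sigma,T_2]$. This choice is
nonincreasing and satisfies \eqref{eq:corridor}. There is a $\tau_0\in[\sigma,T_2)$
such that $a=\underline a$ on $(\sigma,\tau_0]$ and $a=a_0$ on $(\tau_0,T_2]$. If
$T_1\ge\tau_0$, the first integral in \eqref{eq:est} vanishes and we are done. So
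let $T_1<\tau_0$. On $(\sigma,\tau_0]$, we have $\mu(\tau,a(\tau))=0$ and
$\mu(\tau,a_0)=a_0-a(\tau)$. Integration by parts in \eqref{eq:est} now yields
\begin{align*}
 \frac V\delta&\le\sigma(\eta-a_0)+\int_\sigma^{T_2}
 \big(a(\tau)-a_0-\mu(\tau,a(\tau))\big)\dd\tau\\
 &=\sigma(\eta-a_0)-\int_\sigma^{T_2}\mu(\tau,a_0)\dd\tau .
\end{align*}
The two positive parts in $\mu$ satisfy
\begin{align*}
 \int_\sigma^{T_2}\Big(a_0-\frac\kappa{\tau^2}\Big)_+\dd\tau
 &\le a_0T_2+\frac\kappa{T_2}-2\sqrt{\kappa a_0},\\
 \int_\sigma^{T_2}\Big(\frac{\kappa'}{\tau^2}-a_0\Big)_+\dd\tau
 &\le a_0\sigma+\frac{\kappa'}\sigma-2\sqrt{\kappa'a_0}.
\end{align*}
Consequently $V/\delta\le\sigma\eta+\kappa'/\sigma-F(T_2)$, where
\[
 F(T):=\gamma\ln\frac T\sigma
 +2\big(\sqrt\kappa+\sqrt{\kappa'}\big)\sqrt{\overline a(T)}
 -T\,\overline a(T)-\frac\kappa T .
\]

\emph{The worst value of $T_2$.} We have
\[
 F'(T)=\overline a\,'(T)
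 \left(\frac{\sqrt\kappa+\sqrt{\kappa'}}{\sqrt{\overline a(T)}}-T\right).
\]
The first factor is negative. As $T^2\overline a(T)=\kappa+\gamma T$, the second one
has the sign of $D-\gamma T$. So $F$ is minimal at $T=D/\gamma$, where it equals
$\gamma(1+\ln\frac D{\gamma\sigma})$. Now \eqref{eq:P3} gives $V\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every $\alpha$-move is an $\up$-move. By Lemma~\ref{lem:walk}, it thus suffices to
show $G\le\up L$ for every closed walk. For $\delta\le7/2$, Lemma~\ref{lem:step}
bounds $G-\up L$ by the score of the polygon of the walk, which is nonpositive by
Lemma~\ref{lem:plane}.

For the rest, let $R(T):=T(1+\delta-T+\ln T)/\delta$. This function is strictly
concave for $T\ge1$, and $R'(T)=(2+\delta-2T+\ln T)/\delta$ vanishes at $T=w$. Hence
$\alpha^u_\delta=\max_{T\ge1}R(T)$.

For $\delta>7/2$, the potential of~\cite{DFRS15} is enough if it is evaluated on
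feasible loads only. Consider a step with $T=t+x$ and the ratio
$\int_t^Tf(\tau)\dd\tau/v(t,x)$. It is the mean of $f$ on $[t,T]$ divided by $f(T)$.
So it is at least $1$, with equality for $T\le1$, and it can only grow if $t$ is
lowered to $(T-\delta)_+$. This bounds the ratio by $1+\ln T$ for $1\le T\le\delta$,
by $R(T)$ for $\delta\le T\le\delta+1$, and by
$\frac T\delta\ln\frac T{T-\delta}$ for $T\ge\delta+1$. These bounds agree at the
breakpoints. The third is decreasing, and so is the second because $R'(\delta)<0$.
The ratio is therefore at most $1+\ln\delta$. Along a closed walk, the integrals of
$f$ over the additions and over the removals have the same sum. Hence
$G\le(1+\ln\delta)L$.

Finally, we compare the bounds. For $\delta>7/2$, we have $\up=R(\delta)$ and
$R'(\delta)<0$, so $\up<\alpha^u_\delta$. For $\delta\le7/2$, let $y:=2\delta/3$.
The standard estimate $h(y)\ge y^2/(2+2y/3)$ gives $h(y)>y^2/4$, and so
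\[
 \alpha^u_\delta\ge R(1+y)=1+\frac{y(\delta-y)+h(y)}\delta
 >1+\frac\delta3\ge\up.\qedhere
\]
\end{proof}

We turn to the lower bound.

\begin{definition}
For $0<\delta\le1$, let
\[
 \low:=\max_{0\le y\le\delta}\ \frac{\delta+\ln(1+y)}{y+\delta/(1+y)} .
\]
\end{definition}

The bound $\alpha^l_\delta$ of~\cite{DFRS15} is the same maximum with $y/(1+y)$ in
place of $\ln(1+y)$. It is therefore strictly smaller.\footnote{The closed form of
$\alpha^l_\delta$ is stated in~\cite{DFRS15} for all $\delta>0$, but its derivation
presupposes $\delta\le1$. It grows like $\sqrt\delta/2$, so by
Theorem~\ref{thm:upper} it is not a lower bound for large $\delta$.} We obtain the
logarithm by dividing the demand $y$ of their game among many players. The
difficulty is to do so without creating stable profiles in which these players
disagree.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1$ and $1\le\alpha<\low$. Then some $\delta$-share BAG has no
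$\alpha$-NE.
\end{theorem}
\begin{proof}
Choose $y\in(0,\delta]$ with $\delta+\ln(1+y)>\alpha(y+\frac\delta{1+y})$. Since
$\ln(1+y)\le\alpha y$, this implies $\alpha<1+y$. Choose an integer $N$ large enough
and then $\lambda>1$ close enough to $1$ that
\[
 \varepsilon:=\delta-\frac{\alpha\delta}{1+y}
 +\frac yN\sum_{k=1}^N\left(\frac1{1+y(N-k+1)/N}-\alpha\lambda^N\right)>0 .
\]
Then choose $C$ with $C\delta(1-\frac\alpha{1+y})>\alpha y\lambda^{2N}$, and finally
$n>N$ with $\lambda^n\varepsilon>\alpha NCy$.

The main players are $1,\dots,n$, and each has two strategies called $0$ and $1$.
For each $j\le n$ and $z\in\{0,1\}$, there is a resource $r_{j,z}$. Its capacity is
$C$ if $j\le N$ and $\lambda^j$ otherwise. Measured in fractions of this capacity,
the demands on $r_{j,z}$ are as follows.
\begin{itemize}
\item Auxiliary players with a single strategy demand $1-\delta$ in total and at
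most $\delta$ each.
\item Player $j$ demands $\delta$ if she plays $z$.
\item If $j>N$, each of the players $j-N,\dots,j-1$ demands $y/N$ if she plays
$1-z$.
\item If $j\le N$, player $n$ demands $y$ if she plays $z$.
\end{itemize}
All other demands are zero, so this is a $\delta$-share BAG.

Take any profile. By symmetry, we may assume that player $n$ plays $0$. Let $i$ be
the first main player who plays $0$. We show that her switch to $1$ is an
$\alpha$-move. Before the switch, $r_{i,0}$ has relative load $1+y$. After it,
$r_{i,1}$ has relative load $1$. On these two resources, her utility thus rises from
$\delta/(1+y)$ to $\delta$ times their capacity. If $i\le N$, she currently receives
at most $y\lambda^{2N}$ elsewhere, and the claim follows from the choice of $C$.

Let $i>N$ and $m:=\min\{N,n-i\}$. For $j=i+1,\dots,i+m$, she moves a demand of
$\lambda^jy/N$ from $r_{j,1}$ to $r_{j,0}$. It currently earns her at most
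$\lambda^{i+N}y/N$. If $j$ plays $1$, the new relative load of $r_{j,0}$ is at most
$1-\delta+y\le1$, and the demand is met in full. If $j$ is the $k$-th player after
$i$ who plays $0$, then exactly $k-1$ of the $N$ predecessors of $j$ play $0$ after
the switch. The relative load of $r_{j,0}$ is then $1+y(N-k+1)/N$. Whatever the
later players do, these $m$ resources therefore give her at least
\[
 \lambda^i\,\frac yN\sum_{k=1}^m\frac1{1+y(N-k+1)/N}.
\]
All terms of the sum in the definition of $\varepsilon$ are negative. So on the
resources considered so far, her new utility exceeds $\alpha$ times her old utility
by at least $\lambda^i\varepsilon$. This settles the case $i<n$. Player $n$
additionally gives up at most $NCy$ on the resources $r_{j,0}$ with $j\le N$, which
is covered by the choice of $n$.
\end{proof}

For $y=\xi\delta$, the quotient in the definition of $\low$ is
$1+\frac{\xi-\xi^2/2}{1+\xi}\,\delta+O(\delta^2)$. Taking $\xi=\sqrt3-1$ gives the
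following result. Table~\ref{tab} lists some values.

\begin{corollary}
For $0<\delta\le1$, we have
$1+(2-\sqrt3)\delta-O(\delta^2)\le\alpha_\delta\le1+c\delta$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
$\delta$&0.1&0.2&0.5&1\\\hline
$\alpha^u_\delta$ \cite{DFRS15}&1.0485&1.0946&1.2232&1.4181\\\hline
$\up$ (Theorem~\ref{thm:upper})&1.0269&1.0538&1.1345&1.2689\\\hline
$\low$ (Theorem~\ref{thm:lower})&1.0257&1.0495&1.1137&1.2046\\\hline
$\alpha^l_\delta$ \cite{DFRS15}&1.0170&1.0335&1.0811&1.1547\\\hline
\end{tabular}
\caption{Previous and new bounds on $\alpha_\delta$. The new ones are rounded
outwards.}
\label{tab}
\end{table}

\section{Improvement Cycles}
It remains to show that neither the constant $c$ nor the leading term $\ln\delta$ in
Theorem~\ref{thm:upper} can be lowered. For this, we turn certain closed walks into
games. Take a list of demands $x_0,\dots,x_{K-1}\in(0,\delta]$, each labeled
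\emph{small} or \emph{large}. Its \emph{three-phase walk} starts in the state that
consists of the large demands. The first phase goes through the list, adding each
small demand and removing each large one. The second phase adds the large demands,
and the third removes the small ones, both in list order.

\begin{lemma}\label{lem:real}
If a three-phase walk satisfies $G>\alpha L$, then some symmetric $\delta$-share BAG
has an infinite sequence of $\alpha$-moves.
\end{lemma}
\begin{proof}
Define $d$ on $\mathbb Z_{3K}$ by $d(\theta):=x_\theta$ if $x_\theta$ is small,
$d(K+\theta):=x_\theta$ if $x_\theta$ is large, and $d:=0$ elsewhere. The game has
$2K$ players and resources $r\in\mathbb Z_{3K}$ of capacity $1$. Each player has the
strategies $s^k$, $k\in\mathbb Z_{3K}$, given by $s^k(r):=d(k-r)$. At time
$k\in\mathbb Z$, player $k\bmod2K$ switches from $s^{k-2K}$ to $s^k$.

Fix a resource $r$ and let $\theta:=(k-r)\bmod3K$. Before the move, $r$ carries the
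demands $d(\theta-2K),\dots,d(\theta-1)$. For $\theta=0$, these are the large
demands. The move removes $d(\theta-2K)$ and adds $d(\theta)$, and at most one of
the two is nonzero. As $\theta$ runs from $0$ to $3K-1$, the resource performs
exactly the three-phase walk. At any fixed time, each value of $\theta$ occurs on
exactly one resource. So every move takes the utility of the moving player from $L$
to $G$.
\end{proof}

\begin{theorem}\label{thm:cycles}
As $\delta\to0$, we have $\beta_\delta=1+c\delta-O(\delta^2)$. For $\delta>7/2$, we
have $\ln\delta-\ln\ln\delta\le\beta_\delta\le1+\ln\delta$.
\end{theorem}
\begin{proof}
The upper bounds are those of Theorem~\ref{thm:upper}. By Lemma~\ref{lem:real},
$\beta_\delta\ge G/L$ holds for every three-phase walk, and hence for limits of such
ratios.

For small $\delta$, let $j:=\lceil1/\delta\rceil$ and $k:=\lceil3j/(4c)\rceil$.
Large demands have size $\delta$ and small ones size $\delta/m$. The list begins
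with $k-j$ large demands. It continues with $j$ blocks, each of which has $m$ small
demands followed by a large one. It ends with $(k-j)m$ small demands. The load never
drops below $j\delta\ge1$. Let $H_k$ denote the $k$-th harmonic number. As
$m\to\infty$, gain and loss tend to
\[
 G=j\ln\Big(1+\frac1j\Big)+\ln\frac kj+H_{2k}-H_k,\qquad
 L=H_k-H_j+\frac j{j+1}+\ln2 .
\]
The expansion $H_k=\ln k+\mathrm{const}+\frac1{2k}+O(k^{-2})$ and \eqref{eq:c} give
\begin{align*}
 G-L&=\frac1j-\frac3{4k}+O(j^{-2})=(1-c)\delta+O(\delta^2),\\
 L&=1+\ln\frac3{2c}+O(\delta)=\frac{1-c}c+O(\delta).
\end{align*}
Hence $G/L=1+c\delta+O(\delta^2)$.

For $\delta>7/2$, the list consists of one large demand $\delta$, followed by $m$
equal small demands of total size $B:=\delta/\ln\delta>1$. As $m\to\infty$, gain and
loss tend to
\[
 G=1+\ln B+\frac\delta{\delta+B},\qquad
 L=1+\ln\Big(1+\frac B\delta\Big)\le1+\frac1{\ln\delta}.
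\]
Since $\ln B\le\ln\delta$, we get $L\ln B\le1+\ln B\le G$. Thus
$\beta_\delta\ge\ln B=\ln\delta-\ln\ln\delta$.
\end{proof}

\end{document}
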